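# The Arcsine Rule and the Limits of Midpoint Discretization for Krasovskii Passivity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kawano, Moreschini, and Cucuzzella showed that the implicit midpoint method keeps linear port-Hamiltonian systems and certain DC microgrids Krasovskii passive, and asked whether suitable discretizations do so in general. We study this question for smooth systems with a constant input matrix, a storage function quadratic in the velocity, and a dissipation rate bounded below by a multiple of the squared velocity. The supply is the product of the input and output increments. Near a nondegenerate equilibrium, the midpoint model has a storage function if and only if the high-frequency gain is constant along the nearby equilibria, whatever the sampling period. Averaging the output over each step with the arcsine density removes this condition. The resulting model is Krasovskii passive near such an equilibrium for every period, and on compact regions convex in the input for small periods. No other centered quadrature rule achieves this for the whole class. For polynomial outputs of degree $\kappa$, a centered rule needs $\lceil(\kappa+1)/2\rceil$ nodes, and this number suffices. For a fully actuated system with symmetric discrete dynamics, the arcsine average is locally the only consistent, continuous, and symmetric output that works.

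**Index Terms**—Discrete-time systems, nonlinear systems, Krasovskii passivity, geometric integration, output consensus

## I. Introduction

A passivity-based design carries over to discrete time when the discretized plant satisfies the same kind of dissipation inequality as the original one. The choice of integrator is therefore part of the design, and different notions of passivity may require different integrators.

Krasovskii passivity [2], closely related to $\delta$-passivity [3], pairs the time derivative of the input with an output. In its strict form the supply is $\dot u^\top\dot y$, which makes it useful for output consensus under unknown constant disturbances [4]. Kawano, Moreschini, and Cucuzzella [1] introduced a sampled version and verified it for the implicit midpoint models of linear port-Hamiltonian systems (PHSs) and two DC microgrids. They left open whether every Krasovskii passive system has a discretization with the same property [1, Sec. VII].

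*Literature review:* For ordinary passivity, Gauss–Legendre collocation gives an exact energy balance when the Hamiltonian is quadratic [5]. For other Hamiltonians, a midpoint step can increase the energy; see, e.g., [6]. Discrete gradients [7], [8] restore the balance [9] and have recently been extended to a class of systems with quadratic supply rates [10]. These results concern a prescribed storage function. Moreover, applying a discrete gradient scheme to the extended system with state $(x,u)$ does not ensure that its passive output is the difference quotient of a sampled $y$, which the consensus theorem of [1] needs. The positive results with this output in [1] cover linear PHSs, a buck converter network with linear inductors, and incrementally passive discrete-time systems. We know of no earlier result that excludes all Krasovskii storage functions for the midpoint model or identifies the rules that can replace it.

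Three ideas in our proofs are borrowed: testing dissipativity on cycles [11], extracting a geometric phase from a slow loop [12], and the connection between random interval cutting and the arcsine law [13]. The averages that we obtain are familiar as describing functions [14]. Corollary 4.4 is similar in spirit to the Ge–Marsden theorem on energy and symplecticity [15].

*Contributions:* We consider smooth systems with a constant input matrix that satisfy the quadratic dissipation condition in Assumption 2.1. The sampled supply is always $(\Delta_\delta u_k)^\top\Delta_\delta y_k$. For this class, we prove the following.

- Near a nondegenerate equilibrium, the midpoint model is Krasovskii passive exactly when the high-frequency gain is constant along the equilibria. Otherwise, neither a shorter period nor another storage function helps.
- The midpoint dynamics with an arcsine-averaged output are strictly Krasovskii passive on compact regions convex in the input, for small periods. This answers the question of [1] affirmatively on such regions.
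- The arcsine rule is the only centered quadrature rule that works for the whole class. We also find the least number of nodes for polynomial outputs.
- For each fully actuated system, the arcsine output is locally unique among consistent, continuous, and symmetric outputs. Hence symmetric Lipschitz discrete gradient methods fail for fully actuated PHSs unless the Hamiltonian is locally quadratic.
- For PHSs with positive definite damping and a strongly convex Hamiltonian with bounded second and third derivatives, the arcsine scheme yields local output consensus for every period.

*Organization:* Section II contains a motivating example and the definitions. Section III determines when the midpoint method works, and Section IV treats the arcsine rule. Both are illustrated by nonlinear PHSs. Section V concerns output consensus, Section VI gives two examples, and Section VII concludes. The longer proofs are collected in the Appendices.

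*Notation:* For a period $\delta>0$, let $\Delta_\delta x_k:=(x_{k+1}-x_k)/\delta$ and $\sigma_\delta x_k:=(x_k+x_{k+1})/2$. We write $|x|_P^2:=x^\top Px$ and $B^+:=(B^\top B)^{-1}B^\top$. Smooth means $C^\infty$. The Jacobian of $f$ is $Df$, and $Q'(x)[p]$ is the derivative of $Q$ in the direction $p$. For a map of two arguments, $\partial_1$ and $\partial_2$ denote the partial Jacobians. Such a map is *symmetric* if exchanging its arguments leaves it unchanged.

## II. Motivation and Review of Krasovskii Passivity

### A. Motivation

A nonlinear inductor in series with a resistance $r>0$ obeys $\dot x=-ry+u$, where $x$ is the flux and $y=h(x)$ is the current. Take $h(x)=x+x^2$ around an operating point. Then
$$\frac{d}{dt}\Big(\frac12h'(x)\dot x^2\Big)=-\big(rh'(x)^2-\dot x\big)\dot x^2+\dot u\dot y,$$
so the circuit is strictly Krasovskii passive near the origin. Consider the discretizations
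$$\Delta_\delta x_k=-ry_k+u_k,\qquad y_k=h(\sigma_\delta x_k)+\vartheta\,(x_{k+1}-x_k)^2. \tag{1}$$
The values $\vartheta=0$, $1/12$, and $1/4$ give the midpoint, discrete gradient, and trapezoidal methods. Along the four-periodic state sequence $0,\ \varepsilon,\ \eta,\ \varepsilon+\eta$, direct substitution gives
$$\sum_{k=0}^3(u_{k+1}-u_k)(y_{k+1}-y_k)=\frac{2}{\delta}(1-8\vartheta)\,\varepsilon\eta^2+r\sum_{k=0}^3(y_{k+1}-y_k)^2. \tag{2}$$
A storage function can exist only if such sums are nonnegative. The first term on the right takes both signs unless $\vartheta=1/8$, which corresponds to none of the three methods. We will see that on longer cycles this term overcomes the resistive loss, for every $\delta$ and arbitrarily close to the equilibrium. The number $1/8$ is the variance of the arcsine distribution.

### B. Continuous-time Systems

Consider
$$\dot x=f(x)+Bu,\qquad y=h(x), \tag{3}$$
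where $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth and $B\in\mathbb R^{n\times m}$ has full column rank. A constant disturbance can be included in $f$. If a smooth symmetric matrix $Q(x)$ satisfies $B^\top Q=Dh$, then
$$\frac{d}{dt}\Big(\frac12\dot x^\top Q(x)\dot x\Big)=-W(x,\dot x)+\dot u^\top\dot y,$$
where
$$W(x,p):=-p^\top Q(x)Df(x)p-\tfrac12p^\top Q'(x)[p]\,p .$$
We use the following form of strict Krasovskii passivity on a set $\mathcal D\subset\mathbb R^n\times\mathbb R^m$; cf. [4].

**Assumption 2.1:** There are $c>0$ and a smooth $Q$ such that, for all $(x,u)$ in an open set containing $\mathcal D$,
$$Q(x)\succ0,\qquad B^\top Q(x)=Dh(x),\qquad W(x,p)\ge c|p|^2\ \text{ at }p=f(x)+Bu .$$
◁

**Definition 2.2:** An *admissible region* is a compact set $\mathcal D$ that satisfies Assumption 2.1 and whose sections $\{u:(x,u)\in\mathcal D\}$ are convex. An equilibrium $(x^*,u^*)$ is *regular* if Assumption 2.1 holds for $\mathcal D=\{(x^*,u^*)\}$ and $A:=Df(x^*)$ is invertible. ◁

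Near a regular equilibrium, $p=f(x)+Bu^*$ takes all small values. Letting $p\to0$ along rays gives
$$-p^\top Q(x^*)Ap\ge c|p|^2,\qquad\forall p\in\mathbb R^n, \tag{4}$$
so $A$ is Hurwitz. Conversely, (4) and the first two conditions of Assumption 2.1 imply regularity.

We denote by $\chi(u)$ the equilibrium state near $x^*$ for a constant input $u$ near $u^*$. The *high-frequency gain* is the symmetric matrix
$$M(x):=Dh(x)B=B^\top Q(x)B .$$

### C. Sampled Models

We study models of the form
$$\Delta_\delta x_k=F(x_k,x_{k+1})+Bu_k,\qquad y_k=Y(x_k,x_{k+1}). \tag{5}$$
Here $F$ is smooth and symmetric, $Y$ is continuous, and both are *consistent*: $F(x,x)=f(x)$ and $Y(x,x)=h(x)$. In statements about a fixed period, $F$ and $Y$ may depend on it. The choice $F=f(\sigma_\delta x_k)$ gives the *midpoint dynamics*. Together with $y_k=h(\sigma_\delta x_k)$, it gives the *midpoint model*.

Since $(x_k,x_{k+1})$ determines $u_k$, a storage function in the sense of [1, Def. 3.5] is a function of this pair. Consider the inequality
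$$\Delta_\delta S_K(x_k,x_{k+1})\le-c'|\Delta_\delta\sigma_\delta x_k|^2+(\Delta_\delta u_k)^\top\Delta_\delta y_k. \tag{6}$$

**Definition 2.3:** The model (5) is *Krasovskii passive on $\mathcal D$* if some function $S_K$ is nonnegative and satisfies (6) with $c'=0$ on all pairs of consecutive steps with $(\sigma_\delta x_j,u_j)\in\mathcal D$, $j=k,k+1$. It is *Krasovskii passive near* $(x^*,u^*)$ if the same holds whenever $x_k,x_{k+1},x_{k+2}$ lie in some neighborhood of $x^*$. Either property is *strict* if, in addition, $c'>0$ and $S_K$ is continuous with $S_K(x,x)=0$. ◁

States near $x^*$ force inputs near $u^*$. Thus Krasovskii passivity on a neighborhood of $(x^*,u^*)$ implies Krasovskii passivity near it.

A *rule* is a finite signed Borel measure $\mu$ on $[0,1]$ with total mass one. Writing $\langle\psi\rangle_\mu:=\int\psi(s)\,d\mu(s)$, we associate with it the output
$$Y_\mu(a,b):=\big\langle h(a+s(b-a))\big\rangle_\mu .$$
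The rule is *centered* if $\langle s\rangle_\mu=1/2$. These are the rules that agree with the midpoint output up to $O(|b-a|^2)$ for every $h$. The rule is *symmetric* if it is invariant under $s\mapsto1-s$. Its variance is then $\vartheta(\mu):=\langle(s-1/2)^2\rangle_\mu$, in agreement with (1).

## III. Limits of the Implicit Midpoint Method

### A. Main Results

We first construct periodic trajectories that extract supply. They exclude every storage function, including discontinuous ones.

**Theorem 3.1:** Let $(x^*,u^*)$ be a regular equilibrium, and suppose that $M\circ\chi$ is not constant on any neighborhood of $u^*$. Let $\mu$ be a symmetric rule with $\vartheta(\mu)\ne1/8$. Then, for every $\delta>0$ and every $F$, the model (5) with $Y=Y_\mu$ has in each neighborhood of $x^*$ a periodic trajectory, of some period $N$, with
$$\sum_{k=0}^{N-1}(u_{k+1}-u_k)^\top(y_{k+1}-y_k)<0 . \tag{7}$$

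*Proof:* See Appendix I-A. ∎

Theorem 3.1 covers the midpoint, trapezoidal, and averaged vector field methods, as well as Simpson and Gauss–Legendre outputs. For the midpoint model, a varying gain is the only local obstruction.

**Theorem 3.2:** At a regular equilibrium $(x^*,u^*)$, the following are equivalent:

- (a) the midpoint model is Krasovskii passive near $(x^*,u^*)$ for some $\delta>0$;
- (b) it is strictly Krasovskii passive near $(x^*,u^*)$ for every $\delta>0$, on a neighborhood that may depend on $\delta$;
- (c) $M\circ\chi$ is constant near $u^*$.

*Proof:* See Appendix I-B. ∎

The mechanism is as follows. A symmetric model can oscillate with period two without any dissipation, because $\Delta_\delta\sigma_\delta x_k=0$ on such an oscillation. The supply needed to start the oscillation is proportional to $M$. One can start it where $M$ is small, move slowly along the equilibria, and stop it where $M$ is large.

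**Remark 3.3:** The proof of Theorem 3.1 uses only that $A$ is Hurwitz and that the symmetric part of $M\circ\chi$ varies. Replacing $h$ by a smooth $h_\delta$, as [1] permits, therefore cannot help while the gain of $h_\delta$ varies in this sense. The theorem does not assert that any particular closed loop is unstable. ◁

### B. Illustration by Nonlinear Port-Hamiltonian Systems

Consider
$$\dot x=(J-R)\nabla H(x)+Bu+d,\qquad y=B^\top\nabla H(x), \tag{8}$$
with constant $d$, $J=-J^\top$, and $R\succ0$, and with smooth $H$ such that $\nabla^2H\succ0$. The choice $Q=\nabla^2H$ gives
$$W(x,p)=|\nabla^2H(x)p|_R^2-\tfrac12D^3H(x)[p,p,p], \tag{9}$$
so every equilibrium is regular. Also, $M=B^\top\nabla^2H\,B$.

If $m=n$, every state is an equilibrium state. By Theorem 3.2, the midpoint model is then Krasovskii passive near $(x^*,u^*)$ only if $H$ is a quadratic polynomial near $x^*$. Thus the result for linear PHSs [1, Th. 3.7] extends to no other fully actuated system (8).

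## IV. Preservation of Krasovskii Passivity by the Arcsine Rule

### A. Main Results

Let $\mu_*$ be the arcsine rule, $d\mu_*(s)=ds/(\pi\sqrt{s(1-s)})$, and write $\langle\cdot\rangle_*$ for its average. Its output is
$$Y_*(a,b)=\frac1\pi\int_0^\pi h\Big(\frac{a+b}2+\frac{b-a}2\cos\theta\Big)\,d\theta. \tag{10}$$
We pair it with the storage function
$$S_K(x_k,x_{k+1}):=4\,\Big\langle s(1-s)\,|\Delta_\delta x_k|^2_{Q(x_k+s(x_{k+1}-x_k))}\Big\rangle_* . \tag{11}$$
For constant $Q$, these reduce to the midpoint output and to the function $|\Delta_\delta x_k|_Q^2/2$ used in [1].

**Theorem 4.1:** With the output (10) and the storage function (11), the following hold:

- (a) For every admissible region $\mathcal D$, there is $C$ such that the midpoint dynamics are strictly Krasovskii passive on $\mathcal D$, with $c'=c-C\delta$, for all sufficiently small $\delta$.
- (b) For every $\delta>0$ and every $F$, the model (5) is strictly Krasovskii passive near each regular equilibrium.

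*Proof:* See Appendix II-B. ∎

For a fully actuated system, this output is forced. This remains true if the output is tailored to the system and the period, and is not given by a quadrature rule.

**Theorem 4.2:** Let $m=n$, let $(x^*,u^*)$ be a regular equilibrium, and fix $\delta>0$. A model (5) with symmetric $Y$ is Krasovskii passive near $(x^*,u^*)$ if and only if $Y=Y_*$ near $(x^*,x^*)$. For the necessity, $F$ need only be locally Lipschitz instead of smooth.

*Proof:* See Appendix II-C. ∎

We next classify all rules, symmetric or not. A rule $\mu$ *preserves Krasovskii passivity* for a class of systems (3) if, for each system in the class and each admissible region, the midpoint dynamics with output $Y_\mu$ are strictly Krasovskii passive on that region for all sufficiently small $\delta$.

**Theorem 4.3:**

- (a) A rule preserves Krasovskii passivity for all systems (3) if and only if $\langle s\rangle_\mu>1/2$ or $\mu=\mu_*$.
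- (b) A centered rule preserves it for all systems whose $h$ is a polynomial of degree at most $\kappa\ge1$ if and only if $\langle s^j\rangle_\mu=\langle s^j\rangle_*$ for $j\le\kappa$. The least number of nodes of such a rule is $\lceil(\kappa+1)/2\rceil$.

If the condition in (a) or (b) fails, the class contains a scalar system with a regular equilibrium near which the model is not Krasovskii passive for any $\delta>0$.

*Proof:* See Appendix II-D. ∎

Rules with $\langle s\rangle_\mu>1/2$ work by adding a feedthrough of order $\delta$, which makes the oscillation of period two dissipative. The bound in (b) is attained by the Gauss–Chebyshev rules. The midpoint rule is the first member of both the Gauss–Legendre and the Gauss–Chebyshev families, and only the second family continues to preserve Krasovskii passivity at higher degrees.

### B. Illustration by Nonlinear Port-Hamiltonian Systems

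For the system (8), consider the schemes
$$\Delta_\delta x_k=(J-R)e_k+Bu_k+d,\qquad y_k=B^\top e_k,\qquad e_k=e(x_k,x_{k+1}), \tag{12}$$
with $e(x,x)=\nabla H(x)$. An exact energy balance is obtained when $e$ is a discrete gradient, i.e., $(b-a)^\top e(a,b)=H(b)-H(a)$. This conflicts with Krasovskii passivity.

**Corollary 4.4:** Let $m=n$, and let $e$ be a symmetric, locally Lipschitz discrete gradient. If (12) is Krasovskii passive near an equilibrium for some $\delta>0$, then $H$ is a quadratic polynomial near $x^*$.

*Proof:* Theorem 4.2 gives $H(b)-H(a)=\langle w^\top\nabla H(a+sw)\rangle_*$ with $w=b-a$. Expand both sides around $\xi=(a+b)/2$. The cubic terms are $D^3H(\xi)[w,w,w]$ multiplied by $1/24$ and $1/16$, respectively. Hence $D^3H=0$ near $x^*$. ∎

We now allow any $m\le n$ and choose
$$e(a,b)=\big\langle\nabla H(a+s(b-a))\big\rangle_* . \tag{13}$$
Suppose that, for positive constants $r,\lambda,\Lambda,\ell$ and all $x,p$,
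$$R\succeq rI_n,\qquad\lambda I_n\preceq\nabla^2H(x)\preceq\Lambda I_n,\qquad|D^3H(x)[p,p,p]|\le\ell|p|^3 . \tag{14}$$
With $\rho:=2r\lambda^2/\ell$, equation (9) gives $W(x,p)\ge\frac\ell2(\rho-|p|)|p|^2$. The sampled model inherits this bound with the same constants.

**Theorem 4.5:** Under (14), the scheme (12), (13) is uniquely solvable for every $\delta>0$. Along all its trajectories, the function (11) with $Q=\nabla^2H$ satisfies
$$\Delta_\delta S_K\le-\frac\ell2\big(\rho-|\Delta_\delta\sigma_\delta x_k|\big)\,|\Delta_\delta\sigma_\delta x_k|^2+(\Delta_\delta u_k)^\top\Delta_\delta y_k. \tag{15}$$

*Proof:* See Appendix II-E. ∎

## V. Output Consensus for Sampled Nonlinear Port-Hamiltonian Systems

Let $E$ be a matrix such that $\ker E^\top$ is spanned by the vector of ones. The basic consensus controller of [1, Sec. V] is
$$\Delta_\delta u_k=-EE^\top\sigma_\delta y_k . \tag{16}$$
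As in [1], the closed loop is an implicit discrete-time system. The next result does not assume a compact invariant set.

**Theorem 5.1:** Under (14), there is $\varepsilon_0>0$, independent of $\delta$ and $d$, with the following property. For every $\delta>0$, the closed loop (12), (13), (16) has a unique trajectory from each $(x_0,u_0)$. If
$$|(J-R)\nabla H(x_0)+Bu_0+d|+|E^\top B^\top\nabla H(x_0)|<\varepsilon_0,$$
then $E^\top y_k\to0$, i.e., the outputs reach consensus.

*Proof:* See Appendix III. ∎

## VI. Examples

### A. Buck Converters with Saturating Inductors

The network of [1, Sec. VI-B] has node fluxes $\varphi$, charges $q$, and line fluxes $\varphi_t$. With $V=C^{-1}q$ and $I_t=L_t^{-1}\varphi_t$, and up to a constant disturbance, it reads
$$\begin{aligned}\dot\varphi&=-Ry-V+u,\\ \dot q&=y+DI_t-G_L^*V-I_L^*-\operatorname{diag}\{V\}^{-1}P_L^*,\\ \dot\varphi_t&=-D^\top V-R_tI_t .\end{aligned}$$
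Here $D$ is the incidence matrix, and $R,C,R_t,L_t$ are diagonal and positive definite. We replace the linear inductor law by $y_i=\iota_i(\varphi_i)$, with $\iota_i$ smooth and $\iota_i'>0$.

Consider an equilibrium with positive voltages at which $G:=G_L^*-\operatorname{diag}\{P^*_{Li}/V_i^2\}\succ0$. For $Q=\operatorname{diag}\{\operatorname{diag}\{\iota_i'\},C^{-1},L_t^{-1}\}$, we have
$$-p^\top QAp=|Qp|^2_{\operatorname{diag}\{R,G,R_t\}},$$
so the equilibrium is regular. Taking $p=A^{-1}B\alpha$ in (4) shows that the static gain $-B^\top QA^{-1}B$ is invertible. Hence the equilibrium currents, and thus the node fluxes, fill an open set.

Since $M=\operatorname{diag}\{\iota_i'(\varphi_i)\}$, the midpoint model is Krasovskii passive near the equilibrium if and only if every $\iota_i$ is affine there. A single saturating inductor destroys the property for all periods. By Theorem 3.1, this also happens if the load term is averaged by the trapezoidal rule, as in [1].

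For $\iota_i(\varphi)=\varphi/L_i+\gamma_i\varphi^3$, Theorem 4.1(b) restores the property with the output
$$y_{i,k}=\iota_i(\sigma_\delta\varphi_{i,k})+\tfrac38\gamma_i\,(\sigma_\delta\varphi_{i,k})(\varphi_{i,k+1}-\varphi_{i,k})^2 .$$

### B. A Globally Strictly Krasovskii Passive System

The failure is not caused by working on a region. Let $L(\eta)=2+\tanh\eta$, and consider
$$\dot\varphi=u-2y-\tfrac13y^3+L'(\eta)\,y\,(y-\eta),\qquad\dot\eta=y-\eta,\qquad y=\varphi/L(\eta).$$
Then $L\dot y=u-2y-y^3/3$. The function $S=(L\dot y^2+\dot\eta^2)/2$ has the form $|\dot x|^2_{Q(x)}/2$ with $Q\succ0$ and $B^\top Q=Dh$. It satisfies
$$\dot S=\dot u\dot y-\Big(2+y^2+\tfrac12L'(\eta)(y-\eta)\Big)\dot y^2+\dot y\dot\eta-\dot\eta^2\le\dot u\dot y-\tfrac12(\dot y^2+\dot\eta^2),$$
because $0<L'\le1$ and $|\eta|L'(\eta)\le1/2$. Thus the system is strictly Krasovskii passive on the whole space.

The equilibria are given by $\eta=y$ and $u=2y+y^3/3$. The Jacobian there has eigenvalues $-(2+y^2)/L$ and $-1$, so all of them are regular. The gain $M=1/L(\eta)$ is strictly monotone along them. Therefore the midpoint model is not Krasovskii passive near any equilibrium, for any $\delta$. With the arcsine output, it is strictly Krasovskii passive on each compact box for small $\delta$.

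## VII. Conclusion

For systems satisfying Assumption 2.1, the midpoint method preserves Krasovskii passivity near a regular equilibrium exactly when the high-frequency gain is constant along the equilibria. The arcsine output removes this restriction, and it is the only centered rule that does so for the whole class. Our results concern discretized models with a constant input matrix and the supply $(\Delta_\delta u_k)^\top\Delta_\delta y_k$. We have not treated exact sampled flows or state-dependent input matrices, such as that of the boost converter.

## Appendix I: Proofs of Theorems in Section III

Throughout the Appendices, we abbreviate
$$\xi_k:=\sigma_\delta x_k,\quad p_k:=\Delta_\delta x_k,\quad v=v_k:=\Delta_\delta\xi_k=\tfrac12(p_k+p_{k+1}),\quad\beta:=u_{k+1}-u_k .$$
Symmetry and consistency give $\partial_1F(x,x)=\partial_2F(x,x)=Df(x)/2$.

### A. Proof of Theorem 3.1

*Step 1: Oscillations of period two.* Fix $\delta$. By the implicit function theorem, the dynamics near the equilibrium read $x_{k+1}=\Phi(x_k,u_k)$, with
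$$\partial_1\Phi(x^*,u^*)=(I_n-\delta A/2)^{-1}(I_n+\delta A/2).$$
This matrix is Schur because $A$ is Hurwitz. In a suitable norm, there are therefore arbitrarily small closed balls $X$ around $x^*$ and $U$ around $u^*$ such that $\Phi(\cdot,u):X\to X$ is a contraction, uniformly in $u\in U$. Each $N$-periodic input in $U$ has an $N$-periodic response in $X$.

For $(\bar u,\alpha)$ near $(u^*,0)$, let $\bar x(\bar u,\alpha)$ be the smooth solution of
$$F(\bar x-B\alpha,\bar x+B\alpha)+B\bar u=0,\qquad\bar x(\bar u,0)=\chi(\bar u).$$
It exists since $A$ is invertible. The points $x^\pm:=\bar x\pm B\alpha$ satisfy $\Phi(x^\mp,\bar u\pm2\alpha/\delta)=x^\pm$.

*Step 2: Slow loops.* Let $(\bar u(t),\alpha(t))$ be smooth, $1$-periodic, and so close to $(u^*,0)$ that these states and inputs lie in $X$ and $U$. For even $N$, apply
$$u_k=\bar u(k/N)+(-1)^k\,2\alpha(k/N)/\delta,$$
and let $x_k$ be the periodic response. Put $\hat x_k=x^-(k/N)$ for even $k$ and $\hat x_k=x^+(k/N)$ for odd $k$. Then $\hat x_{k+1}=\Phi(\hat x_k,u_k)+O(1/N)$. Contraction and periodicity give $\tilde x_k:=x_k-\hat x_k=O(1/N)$, and so $x_{k+2}-x_k=O(1/N)$.

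By symmetry, $y_{k+1}-y_k=Y(x_{k+1},x_{k+2})-Y(x_{k+1},x_k)$. Hence the sum in (7) equals
$$\sum_kc_k(x_{k+2}-x_k)+O(1/N),\qquad c_k:=(u_{k+1}-u_k)^\top\partial_2Y(\hat x_{k+1},\hat x_k).$$
Since $c_{k-2}-c_k=O(1/N)$, summation by parts over one period gives
$$\sum_kc_k(\tilde x_{k+2}-\tilde x_k)=\sum_k(c_{k-2}-c_k)\tilde x_k=O(1/N).$$
We may thus replace $x$ by $\hat x$. The even and odd terms form two Riemann sums, and the sum in (7) converges as $N\to\infty$ to
$$\Gamma=\frac4\delta\int_0^1\alpha^\top\big[\partial_2Y(x^-,x^+)\dot x^+-\partial_1Y(x^-,x^+)\dot x^-\big]dt .$$
For $Y=Y_\mu$ and $\varsigma:=2s-1$, this is
$$\Gamma=\frac4\delta\int_0^1\big\langle\alpha^\top Dh(\bar x+\varsigma B\alpha)\,(\varsigma\dot{\bar x}+B\dot\alpha)\big\rangle_\mu\,dt . \tag{17}$$

*Step 3: Choice of the loop.* Since $M$ is symmetric, there are $\nu\in\mathbb R^m$ and a smooth loop $\bar u(t)$, as close to $u^*$ as required, such that $g(t):=\nu^\top M(\chi(\bar u(t)))\nu$ is not constant. Take $\alpha(t)=\varepsilon\gamma(t)\nu$, with $\gamma$ smooth and $1$-periodic. We have
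$$\langle\varsigma\rangle_\mu=0,\qquad\langle\varsigma^2\rangle_\mu=4\vartheta,\qquad\dot g=\nu^\top D^2h(\chi)[B\nu,\dot\chi].$$
Expanding (17) in $\varepsilon$ and integrating by parts gives
$$\Gamma=\frac{4\varepsilon^2}\delta\int_0^1(4\vartheta\gamma^2\dot g+\gamma\dot\gamma g)\,dt+O(\varepsilon^3)=\frac{2\varepsilon^2}\delta(8\vartheta-1)\int_0^1\gamma^2\dot g\,dt+O(\varepsilon^3).$$
Choose $\gamma=(C-(8\vartheta-1)\dot g)^{1/2}$ with $C$ large. Since $\int_0^1\dot g\,dt=0$, the leading term is
$$-\frac{2\varepsilon^2}{\delta}(8\vartheta-1)^2\int_0^1\dot g^2\,dt<0.$$
Taking $\varepsilon$ small and then $N$ large proves (7). ∎

### B. Proof of Theorem 3.2

Clearly (b) implies (a). The midpoint rule has $\vartheta=0$, and summing (6) over a period contradicts (7). Thus (a) implies (c).

Assume (c) and fix $\delta$. Let $P:=I_n-BB^+$. For $x$ near $x^*$ and $u=-B^+f(x)$, we have $f(x)-f(\chi(u))=Pf(x)$. Since $f$ is a local diffeomorphism, $x-\chi(u)=O(|Pf(x)|)$. Hence (c) gives
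$$M(x)-M(x^*)=O(|Pf(x)|). \tag{18}$$
Define
$$\tilde Q(x):=Q(x)-(B^+)^\top\big(M(x)-M(x^*)\big)B^+,\qquad S_k:=\tfrac12|p_k|^2_{\tilde Q(\xi_k)} .$$
Near $x^*$, the matrix $\tilde Q$ is positive definite and $B^\top\tilde QB$ is constant.

Let three consecutive states lie within $\varepsilon$ of $x^*$. Then $p_k,p_{k+1},\beta=O(\varepsilon)$, with constants depending on $\delta$. The vectors $Pp_j=Pf(\xi_j)$, $j=k,k+1$, have mean $Pv$ and difference $O(|v|)$. Both are therefore $O(|v|)$. Now
$$S_{k+1}-S_k=(p_{k+1}-p_k)^\top\tilde Q(\xi_k)v+\tfrac12p_{k+1}^\top\big(\tilde Q(\xi_{k+1})-\tilde Q(\xi_k)\big)p_{k+1}.$$
The matrix in the last term is $O(|v|)$, and its bilinear form vanishes on $\operatorname{im}B\times\operatorname{im}B$. That term is thus $O(|v||p_{k+1}||Pp_{k+1}|)=O(\varepsilon|v|^2)$. By (18), replacing $\tilde Q$ by $Q$ in the first term also costs $O(\varepsilon|v|^2)$. Finally,
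$$p_{k+1}-p_k=B\beta+\delta Av+O(\varepsilon|v|),\qquad\Delta_\delta y_k=B^\top Q(\xi_k)v+O(|v|^2).$$
Combining these estimates yields
$$\Delta_\delta S_k=(\Delta_\delta u_k)^\top\Delta_\delta y_k+v^\top Q(x^*)Av+O(\varepsilon|v|^2).$$
By (4), inequality (6) holds with $c'=c/2$ for small $\varepsilon$. ∎

## Appendix II: Proofs of Theorems in Section IV

### A. An Exact Balance

The arcsine rule satisfies $\langle s\rangle_*=1/2$ and $\langle s^2\rangle_*=3/8$. Integration by parts gives, for every $C^1$ function $\psi$,
$$\langle s(1-s)\psi'(s)\rangle_*=\langle(s-\tfrac12)\psi(s)\rangle_* . \tag{19}$$
We work in a convex open set on which $B^\top Q=Dh$. For $w=b-a$ and $z_s=a+sw$, define
$$\Sigma_*(a,b):=4\langle s(1-s)\,w^\top Q(z_s)w\rangle_*,\qquad G(a,b):=2\langle sQ(z_s)\rangle_*,$$
$$T(z)[\zeta,w,\omega]:=w^\top Q'(z)[\zeta]\,\omega-\zeta^\top Q'(z)[w]\,\omega .$$
The function $\Sigma_*$ is symmetric, (11) equals $\Sigma_*/\delta^2$, and $\partial_2Y_*=B^\top G/2$. The tensor $T$ is antisymmetric in its first two arguments. It vanishes for $\omega\in\operatorname{im}B$, because $QB=Dh^\top$ and $D^2h$ is symmetric.

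Direct differentiation gives
$$\partial_2\Sigma_*\zeta=8\langle s(1-s)\zeta^\top Qw\rangle_*+4\langle s^2(1-s)\,w^\top Q'[\zeta]w\rangle_* .$$
Equation (19) with $\psi(s)=4s\,\zeta^\top Q(z_s)w$ gives
$$4\langle s^2(1-s)\,\zeta^\top Q'[w]w\rangle_*=\langle(8s^2-6s)\,\zeta^\top Qw\rangle_* .$$
Together, these yield
$$\partial_2\Sigma_*(a,b)\zeta=\zeta^\top G(a,b)w+4\langle s^2(1-s)\,T(z_s)[\zeta,w,w]\rangle_* . \tag{20}$$

Now take two consecutive steps of (5) with $Y=Y_*$. Put
$$a=x_{k+1},\qquad q=\tfrac12(p_{k+1}-p_k),\qquad b_\tau=a+\delta(q+\tau v),$$
so that $b_{-1}=x_k$ and $b_1=x_{k+2}$. Let $z_{s,\tau}=a+s(b_\tau-a)$, $G_\tau=G(a,b_\tau)$, and $F_k=F(x_k,x_{k+1})$. The matrix $\bar Q:=\frac12\int_{-1}^1G_\tau\,d\tau$ is an average of values of $Q$ on the triangle with vertices $x_k,x_{k+1},x_{k+2}$. The symmetry of $Y_*$ and $F$, together with the dynamics, gives
$$\Delta_\delta y_k=B^\top\bar Qv,\qquad\Delta_\delta F_k=\int_{-1}^1\partial_2F(a,b_\tau)v\,d\tau,\qquad\frac{2q}\delta=\Delta_\delta F_k+B\Delta_\delta u_k . \tag{21}$$
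Since $\Delta_\delta S_K=\delta^{-3}(\Sigma_*(a,b_1)-\Sigma_*(a,b_{-1}))$, equation (20) gives
$$\Delta_\delta S_K=\frac1\delta\int_{-1}^1v^\top G_\tau(q+\tau v)\,d\tau+4\int_{-1}^1\big\langle s^2(1-s)\,T(z_{s,\tau})[v,q,q+\tau v]\big\rangle_*d\tau .$$
Use (21) for $q$ in the first integral and in the third argument of $T$. Integrate $\tau v^\top G_\tau v$ by parts, using $\partial_\tau G_\tau=2\delta\langle s^2Q'(z_{s,\tau})[v]\rangle_*$. The result is
$$\Delta_\delta S_K=(\Delta_\delta u_k)^\top\Delta_\delta y_k+v^\top\bar Q\,\Delta_\delta F_k+\Theta_1+\Theta_2, \tag{22}$$
where
$$\begin{aligned}\Theta_1&=\int_{-1}^1(1-\tau^2)\big\langle s^2\,v^\top Q'(z_{s,\tau})[v]\,v\big\rangle_*d\tau,\\ \Theta_2&=4\int_{-1}^1\big\langle s^2(1-s)\,T(z_{s,\tau})[v,q,\tfrac\delta2\Delta_\delta F_k+\tau v]\big\rangle_*d\tau .\end{aligned}$$
The weight in $\Theta_1$ is nonnegative and has total mass $\frac43\cdot\frac38=\frac12$.

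### B. Proof of Theorem 4.1

Suppose that $|p_k|,|p_{k+1}|\le\bar p$, where $\bar p$ stays bounded and $\eta:=\delta\bar p$ is small. The triangle lies within $O(\eta)$ of $\xi_k$. Uniformly for $\xi_k$ in a compact subset of the open set on which $B^\top Q=Dh$ is assumed,
$$\bar Q=Q(\xi_k)+O(\eta),\quad\Delta_\delta F_k=Df(\xi_k)v+O(\eta|v|),\quad\Theta_1=\tfrac12v^\top Q'(\xi_k)[v]v+O(\eta|v|^2).$$
The part of $\Theta_2$ containing $\Delta_\delta F_k$ is $O(\delta|q||v|^2)=O(\eta|v|^2)$. The part containing $\tau v$ integrates to zero if $T$ is frozen at $\xi_k$, so it is also $O(\eta|v|^2)$. Thus (22) becomes
$$\Delta_\delta S_K=(\Delta_\delta u_k)^\top\Delta_\delta y_k-W(\xi_k,v)+O(\eta|v|^2). \tag{23}$$

(a) Take $\bar p=\max_{\mathcal D}|f(x)+Bu|$, so that $\eta=O(\delta)$ and $|\xi_{k+1}-\xi_k|\le\eta$. For small $\delta$, the point $(\xi_k,\sigma_\delta u_k)$ lies in the open set of Assumption 2.1. Otherwise, compactness would produce points $(\xi,u),(\xi,u')\in\mathcal D$ whose midpoint is outside that set, contrary to the convexity of the sections.

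The vector $\hat p:=f(\xi_k)+B\sigma_\delta u_k$ equals $v+O(\delta|v|)$. Hence
$$W(\xi_k,v)=W(\xi_k,\hat p)+O(\delta|v|^2)\ge(c-O(\delta))|v|^2,$$
and (23) gives (6).

(b) Fix $\delta$, and let the states lie within $\varepsilon$ of $x^*$. Then $\bar p,\eta=O(\varepsilon)$, and (4) gives $W(\xi_k,v)\ge(c-O(\varepsilon))|v|^2$. Again (23) gives (6).

In both cases $Q\succ0$ on the segments involved, so $S_K\ge0$. ∎

### C. Proof of Theorem 4.2

Sufficiency is Theorem 4.1(b). For necessity, let $X$ be a small open ball around $x^*$, and let $S_K$ be any storage function. Put $\Sigma:=\delta^2S_K$ and $\tilde Y:=B^{-\top}Y$.

Since $B$ is invertible, any three points $b,a,b'\in X$ occur as consecutive states. Inequality (6) reads
$$\Sigma(a,b')-\Sigma(b,a)\le\big[b+b'-2a-\delta\big(F(a,b')-F(a,b)\big)\big]^\top\big(\tilde Y(a,b')-\tilde Y(a,b)\big).$$
Taking $b'=b$ shows that $\Sigma$ is symmetric. Exchanging $b$ and $b'$ then gives a lower bound of the same form. As $F$ is Lipschitz and $\tilde Y$ is continuous,
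$$\Sigma(a,b')-\Sigma(a,b)=(b+b'-2a)^\top\big(\tilde Y(a,b')-\tilde Y(a,b)\big)+o(|b'-b|)$$
as $b'\to b$. The increment of $2(b-a)^\top\tilde Y(a,b)-\Sigma(a,b)$ from $b$ to $b'$ is therefore
$$(b'-b)^\top\big(\tilde Y(a,b)+\tilde Y(a,b')\big)+o(|b'-b|).$$
This function is thus differentiable in $b$, with
$$\nabla_b\big[2(b-a)^\top\tilde Y(a,b)-\Sigma(a,b)\big]=2\tilde Y(a,b). \tag{24}$$

For invertible $B$ we have $T=0$, so (20) shows that $(B^{-\top}Y_*,\Sigma_*)$ also satisfies (24). By linearity, so does the symmetric pair
$$Z:=B^{-\top}(Y-Y_*),\qquad\Sigma_0:=\Sigma-\Sigma_* .$$
Here $Z$ is continuous and $Z(x,x)=0$. Let $\Psi(a,b):=2(b-a)^\top Z(a,b)-\Sigma_0(a,b)$. Integrate (24) along $z_t=a+tw$, $w=b-a$, once for $\Psi(a,\cdot)$ and once for $\Psi(b,\cdot)$. Since $\Psi(a,b)-\Psi(b,a)=4w^\top Z(a,b)$, we obtain
$$4w^\top Z(a,b)=\Sigma_0(b,b)-\Sigma_0(a,a)+2\int_0^1w^\top\big[Z(a,z_t)+Z(z_t,b)\big]dt .$$
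Letting $b\to a$ shows that $x\mapsto\Sigma_0(x,x)$ has zero derivative, so it is constant. Consequently,
$$w^\top Z(a,b)=\frac12\int_0^1w^\top\big[Z(a,z_t)+Z(z_t,b)\big]dt. \tag{25}$$
This is a mean value property for cutting a segment at a uniform point and keeping either piece with equal probability.

Fix a closed segment in $X$ with direction $\nu$, and maximize $|\nu^\top Z(a,b)|$ over pairs of its points. Suppose that the maximum is positive. Then $a\ne b$ at a maximizer, and (25) and continuity force $|\nu^\top Z(a,z_t)|$ to equal the maximum for all $t$. This fails at $t=0$.

Hence $w^\top Z(a,b)=0$ for all $a,b\in X$. By (24), $\Psi(a,\cdot)$ is constant along the rays from $a$, and thus on $X$. Its gradient $2Z(a,\cdot)$ vanishes, so $Y=Y_*$ on $X\times X$. ∎

### D. Proof of Theorem 4.3

*Sufficiency.* If $\mu=\mu_*$, or if the moments agree up to the degree of $h$, then $Y_\mu=Y_*$ and Theorem 4.1(a) applies.

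Suppose instead that $\gamma:=\langle s\rangle_\mu-1/2>0$. The output exceeds $Y_*$ by $Z(\xi_k,\delta p_k)$, where
$$Z(\xi,w):=\int h\big(\xi+(s-\tfrac12)w\big)\,d(\mu-\mu_*)(s).$$
We have $\partial_1Z=O(|w|)$ and $\partial_2Z=\gamma Dh(\xi)+O(|w|)$. In one step, the arguments of $Z$ change by $\delta v$ and $\delta B\beta+O(\delta^2|v|)$. Hence $Z$ changes by $\gamma\delta M(\xi_k)\beta+O(\delta^2(|\beta|+|v|))$.

The matrix $M$ is uniformly positive definite on the region. For small $\delta$, the additional supply is therefore at least
$$(c_1/\delta-C_1)|\beta|^2-C_1|\beta||v|\ge-C_2\delta|v|^2,$$
with positive constants $c_1,C_1,C_2$. The dissipation in Theorem 4.1(a) absorbs this term.

*Necessity.* Let $\langle s\rangle_\mu\le1/2$ and $\mu\ne\mu_*$. A measure on $[0,1]$ is determined by its moments, so there is a least $j\ge1$ with $\gamma:=\langle s^j\rangle_\mu-\langle s^j\rangle_*\ne0$. If the condition in (b) fails, then $j\le\kappa$.

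Consider $\dot x=-x+u$. If $j=1$, then $\gamma<0$ and we take $h(x)=x$. Otherwise, we take $h(x)=x-\operatorname{sgn}(\gamma)x^j$. With $Q=h'$, the origin is regular and a small square around it is admissible. In both cases,
$$Y_\mu(a,b)=Y_*(a,b)-|\gamma|(b-a)^j .$$
For even $j$, this output is symmetric and differs from $Y_*$, so Theorem 4.2 excludes Krasovskii passivity. For odd $j$, the periodic trajectory $x_k=(-1)^k\varepsilon$ satisfies
$$(u_{k+1}-u_k)(y_{k+1}-y_k)=-4|\gamma|(2\varepsilon)^{j+1}/\delta<0$$
at every step. Both arguments hold for all $\delta>0$.

*Number of nodes.* Suppose that $\mu$ has nodes $s_1,\dots,s_N$ with $2N\le\kappa$. The polynomial $\prod_i(s-s_i)^2$ has zero average under $\mu$ and positive average under $\mu_*$, so the moment condition fails.

Conversely, the Gauss–Chebyshev rule has weights $1/N$ and nodes $\frac12\big(1+\cos\frac{(2i-1)\pi}{2N}\big)$, $i=1,\dots,N$. It agrees with $\mu_*$ on all polynomials of degree at most $2N-1$ [16]. ∎

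### E. Proof of Theorem 4.5

A continuous, strongly monotone map of $\mathbb R^n$ is a bijection. The map $e(a,\cdot)$ has the symmetric Jacobian $G/2$, whose eigenvalues lie in $[\lambda/2,\Lambda/2]$. It therefore has a continuous, strongly monotone inverse $\pi_a$. One step of (12) is equivalent to
$$\pi_{x_k}(e_k)/\delta+(R-J)e_k=x_k/\delta+Bu_k+d. \tag{26}$$
The left side is strongly monotone in $e_k$, so there is exactly one solution.

For $Q=\nabla^2H$ we have $T=0$. As in (21), $\Delta_\delta e_k=\bar Qv$. Hence (22) becomes
$$\Delta_\delta S_K=(\Delta_\delta u_k)^\top\Delta_\delta y_k-|\bar Qv|_R^2+\Theta_1 .$$
Since $\bar Q\succeq\lambda I_n$ and $|\Theta_1|\le\ell|v|^3/2$, inequality (15) follows. ∎

## Appendix III: Proof of Theorem 5.1

The first step is determined by (26). At later steps, the controller adds $\frac\delta2BEE^\top B^\top e_k$ to the left side of (26), which preserves strong monotonicity. Thus the trajectory exists and is unique. Define
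$$V_k:=S_K(x_k,x_{k+1})+\tfrac12|E^\top y_k|^2,$$
and note that $\lambda|p_k|^2\le2S_K\le\Lambda|p_k|^2$.

We first bound $V_0$ uniformly in $\delta$. Let $f_0:=(J-R)\nabla H(x_0)+Bu_0+d$ and $\tilde e:=e_0-\nabla H(x_0)$. Then $\tilde e=\frac\delta2\hat Qp_0$, where $\hat Q$ is an average of Hessians of $H$. Multiplying $p_0=f_0+(J-R)\tilde e$ by $\tilde e^\top$ gives
$$\tilde e^\top p_0+|\tilde e|_R^2=\tilde e^\top f_0 .$$
Both terms on the left are nonnegative, so $|\tilde e|\le|f_0|/r$ and $|p_0|_{\hat Q}\le|f_0|_{\hat Q}$. Therefore $V_0\le C\varepsilon_0^2$, with $C$ independent of $\delta$ and $d$. Choose $\varepsilon_0$ so small that $\rho_0:=\sqrt{2\Lambda V_0}/\lambda<\rho$.

Suppose that $V_k\le V_0$. The closed loop satisfies
$$p_{k+1}-p_k=(J-R)(e_{k+1}-e_k)-\delta BEE^\top\sigma_\delta y_k. \tag{27}$$
Multiplying by $(\bar Qv_k)^\top=(\Delta_\delta e_k)^\top$ gives
$$|p_{k+1}|^2_{\bar Q}+|E^\top y_{k+1}|^2\le|p_k|^2_{\bar Q}+|E^\top y_k|^2\le2\Lambda V_0/\lambda .$$
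Hence $|p_k|$, $|p_{k+1}|$, and $|v_k|$ are at most $\rho_0$. By (15) and (16),
$$\Delta_\delta V_k\le-\tfrac\ell2(\rho-\rho_0)|v_k|^2 .$$
By induction, this holds for all $k$, and so $v_k\to0$. It follows that $e_{k+1}-e_k\to0$, $y_{k+1}-y_k\to0$, and $p_{k+2}-p_k=2(v_{k+1}-v_k)\to0$.

Adding (27) at two consecutive steps now gives $BEE^\top y_k\to0$. Since $B$ has full column rank and $\ker EE^\top=\ker E^\top$, we conclude that $E^\top y_k\to0$. ∎
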